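# Short jumps and the cost of generalized score matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models driven by jump-diffusions replace the usual score by a *generalized score*, which is fitted with a mean squared error (MSE) loss. The framework of Baule (2025) admits any isotropic distribution of jump amplitudes $A\in\mathbb R^d$. I bound the cost of this fit in terms of one number, $K=-\log\mathbb E\,e^{-|A|^4/d}$, which measures how rare short jumps are. The setting is the Ornstein–Uhlenbeck forward process at fixed time, jump rate and Gaussian intensity, with $\mathbb E|A|^2=O(d)$.

Once $K$ exceeds a constant times $\log d$, every estimator based on $n$ samples has worst-case MSE at least $e^{cK}/n$, even for Gaussian data with one unknown parameter. Under a fourth-moment bound and a regularity condition on $|A|$, error $Cd^2e^{CK}/n$ is attainable for these data. Gaussian amplitudes thus require $e^{\Theta(d)}$ samples, Student-t amplitudes with more than four degrees of freedom $e^{\Theta(d^{1/3})}$, and Laplace amplitudes polynomially many.

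The denoising loss proposed for the pure jump Laplace model is nevertheless infinite for all $d\ge2$. Jumps of exponentially distributed length remove this defect. They admit an explicit regression target whose second moment is at most twice that of the Gaussian model of equal intensity.

## 1 Introduction

A score-based model corrupts its data with noise and learns, by least squares, a drift that undoes the corruption [2, 3]. For Gaussian noise the regression target is a multiple of the noise itself. Its second moment at a fixed time is proportional to the dimension $d$, whatever the data.

Several authors have replaced Gaussian noise by noise with jumps or heavy tails [1, 4, 5]. Baule [1] treats Gaussian white noise combined with Poisson jumps of arbitrary isotropic distribution. In that framework the reverse process needs no learned jump distribution: a single drift, the generalized score $\mathcal S$, is again obtained from an MSE loss. The construction is implemented for Laplace amplitudes (the JL model), and a Monte-Carlo computation suggests that the variance of the target is linear in $d$. Other amplitude distributions, and their combination with Gaussian noise, are left for future work.

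Here I ask how far this freedom extends before mean square estimation breaks down. The results, all for the Ornstein–Uhlenbeck process of [1], are as follows.

- At fixed time, jump rate and Gaussian intensity, and for $\mathbb E|A|^2=O(d)$, polynomial sample complexity requires that jumps of length $O((d\log d)^{1/4})$ have inverse polynomial probability. This holds already for Gaussian data, and adding white noise does not help (Theorem 1).
- For Gaussian data with unknown mean, the exponent in the lower bound is attained up to a constant factor, under moment and regularity assumptions on $|A|$ (Theorem 2). The proof gives a regression target that does not need the transition density.
- For pure jump models with a regular, radially decreasing amplitude density of finite variance, an integral test decides whether the conditional score is square integrable. The JL model fails it for every $d\ge2$, so the variance computed in [1, Appendix C.3] is in fact infinite (Theorem 3).
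- At equal noise intensity, no jump model has a conditional score with smaller second moment than the Gaussian model. An explicit jump model is within a factor two in all dimensions (Theorem 4).

### 1.1 Relation to earlier work

**Scores for jump processes.** The flux representation of $\mathcal S$ used below is due to Huang, Liu and Zhou [6]; see also [1, Appendix A]. Later work treats more general jump-diffusions [7], Lévy scores with a Gaussian forward perturbation [8], and square-integrable truncated targets for stable bridges [9]. Conditioning on latent noise variables to simplify training is used for stable noise in [5]. I am not aware of an earlier minimax lower bound for the generalized score.

**The cost of score estimation.** The irreducible part of the usual denoising loss is studied in [11], and a trade-off between initialization and training for stable noise in [10]. In [12] a class of distributions is exhibited whose noiseless score is exponentially harder to learn than the distribution. In Theorem 1(ii), by contrast, the time is fixed and positive and the data form a one-parameter Gaussian family. The difficulty comes entirely from the forward process.

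**Methods.** Velocity fields are known to become large when mass must cross a region of low density [13, 14]. The annulus argument behind Theorem 3 is that of the volume test for recurrence [15]. The scale $d^{1/4}$ and the likelihood ratio computation in Appendix D come from Gaussian signal detection [16]. I also use Le Cam's two-point method [17], the Mecke formula [18] and the Gaussian predictive distribution [22].

## 2 Score-based jump-diffusion models

The forward process is $\dot Y=-Y/2+\xi$. The noise $\xi$ consists of white noise of intensity $D\ge0$ and jumps at rate $\lambda$. The amplitude $A$ is isotropic, with $\mathbb P(A=0)=0$ and $\mathbb E|A|<\infty$. Fix $t>0$ and put $a=e^{-t/2}$ and $b=D(1-a^2)$. Then $Y=Y(t)$ is given by

$$
Y=aY_0+\sqrt b\,Z+J,\qquad J=\sum_{j=1}^N B_j,\qquad B_j=e^{-u_j/2}A_j. \tag{1}
$$

Here $Y_0\sim p_{\rm data}$, $Z\sim\mathcal N(0,I)$, $N\sim{\rm Poisson}(\lambda t)$, $u_j\sim{\rm U}(0,t)$ and the copies $A_j$ of $A$ are independent.

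If $Y$ has density $p$, the generalized score satisfies [1, Appendix A]

$$
p(x)\,\mathcal S(x)=\frac D2\nabla p(x)+\lambda\,\mathbb E\big[A\,p(x+\gamma A)\big],\qquad \gamma\sim{\rm U}(0,1).
$$

Since the law of $Y$ can have a singular part, I use the weak form of this identity as the definition. For all bounded $\psi$ with bounded continuous gradient,

$$
\mathbb E[\mathcal S(Y)\psi(Y)]=-\frac D2\,\mathbb E\nabla\psi(Y)-\lambda\,\mathbb E[A\,\psi(Y+\gamma A)], \tag{2}
$$

where $A$, $\gamma$ and $Y$ are independent. Write $\|s\|^2=\mathbb E|s(Y)|^2$, and set $\|\mathcal S\|=\infty$ if no integrable field satisfies (2).

A *target* is an integrable random vector $U$ with $\mathbb E[U\mid Y]=\mathcal S(Y)$. Every target obeys $\mathbb E|U|^2\ge\|\mathcal S\|^2$. The target used in [1] is the conditional score $\mathcal S(Y|Y_0)$, which is the generalized score of a point mass at $Y_0$. The denoising loss is a weighted time integral of

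$$
\mathbb E\,|s(Y)-\mathcal S(Y|Y_0)|^2. \tag{3}
$$

The distribution of jump lengths enters through

$$
M(r)=\mathbb P(|A|\le r),\qquad \bar M=1-M,\qquad H(r)=\mathbb P(r<|A|\le r/a).
$$

## 3 From jump lengths to sample complexity

Define

$$
K=-\log\mathbb E\exp(-|A|^4/d). \tag{4}
$$

Splitting the expectation at $|A|=r$ gives, for every $r>0$,

$$
e^{-K}-e^{-r^4/d}\le M(r)\le e^{r^4/d-K}. \tag{5}
$$

Hence $K=O(\log d)$ if and only if jumps of length $O((d\log d)^{1/4})$ have probability $d^{-O(1)}$.

An *estimator* is any, possibly randomized, map from $n$ independent data samples to a vector field $\hat s$. It knows the forward process and has unlimited computing power.

**Theorem 1.** *Fix $\lambda,t,L>0$ and $D\ge0$. There are $c,C_0>0$, depending only on these parameters, such that the following holds whenever $d\ge2$, $\mathbb E|A|^2\le L^2d$ and $K\ge C_0\log d$.*

*(i) If $p_{\rm data}$ is $\mathcal N(0,I)$, or any distribution on the sphere of radius $\sqrt d$, then $\|\mathcal S\|^2\ge e^{cK}$.*

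*(ii) If $p_{\rm data}=\mathcal N(\theta e_1,I)$, then for every $n\ge1$ and every estimator,*

$$
\sup_{\theta\in[0,1]}\mathbb E_\theta\|\hat s-\mathcal S\|^2\ge \frac{e^{cK}}n .
$$

*(iii) There is a mixture $p_1$ of translates of $p_0=\mathcal N(0,I)$ such that every estimator with $n\le e^{cK}$ satisfies, under at least one of $p_0$ and $p_1$,*

$$
\mathbb P\big(\|\hat s-\mathcal S\|\ge\tfrac12\|\mathcal S\|\big)\ge\tfrac13 .
$$

The proof is in Appendices A and B. Part (i) covers every distribution on $\{-1,1\}^d$ and bounds the second moment of every target. Part (iii) shows that normalizing the loss does not remove the difficulty. The constants are uniform for $t$ in compact subsets of $(0,\infty)$, and the two hypotheses used for (ii) do not depend on $t$. Parts (i) and (ii) therefore also hold, up to a constant factor, after integration against a fixed nonzero time weight.

The mechanism is geometric. Samples that have not jumped lie in a shell on which $|Y|^2$ fluctuates by $O(\sqrt d)$. A jump increases $|Y|^2$ by an amount of order $|A|^2$. If almost all jumps are much longer than $d^{1/4}$, a nearly empty annulus surrounds the shell. Jumps cross this annulus at a constant rate, and the drift must carry the same flux back through it at very low density.

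### 3.1 A target for general amplitudes

Suppose that

$$
Y=Y'+\sqrt v\,Z+J \tag{6}
$$

where $Y'$, $Z\sim\mathcal N(0,I)$ and the jumps are independent. One can always take $v=b$. If the data contain an independent $\mathcal N(0,sI)$ summand, one can take $v=b+a^2s$. For $r_*\ge0$ and $\omega$ uniform on the unit sphere, define

$$
U=-\frac{D}{2\sqrt v}Z
-\lambda\int_0^{r_*}\bar M(r)\,\mathbb E_\omega\!\left[\omega\, e^{r\,\omega\cdot Z/\sqrt v-r^2/(2v)}\right]dr
-\frac12\sum_{j:\,|B_j|>r_*}\frac{\bar M(|B_j|)}{H(|B_j|)}\,B_j . \tag{7}
$$

When $D=0$ and $r_*=0$, the first two terms are absent and $v=0$ is allowed.

**Proposition.** *If $H(r)>0$ for all $r>r_*$ with $\bar M(r)>0$, then $U$ is a target. Its last term has mean zero and second moment*

$$
\frac\lambda2\int_{r_*}^\infty\frac{r\,\bar M(r)^2}{H(r)}\,dr, \tag{8}
$$

*where $0/0$ is read as $0$.*

See Appendix C for the proof. To exclude further gaps at larger radii, I use the regularity condition

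$$
H(r)\ge\eta\,M(r)\bar M(r)\qquad\text{for all }r>0, \tag{R}
$$

with $\eta>0$. It holds uniformly in $d$ when $\log|A|$ is log-concave with bounded variance (Appendix F).

**Theorem 2.** *Assume (R) and $\mathbb E|A|^4\le L^4d^2$.*

*(i) If (6) holds with $v>0$, then the target (7) with $r_*^4=d(K+\log2)$ satisfies*

$$
\|\mathcal S\|^2\le(\mathbb E|U|^4)^{1/2}\le C\,d\,e^{CK}.
$$

*(ii) Let $p_{\rm data}=\mathcal N(\theta,I)$ with $\theta\in\mathbb R^d$, and let $\bar X$ be the sample mean. The generalized score $\hat s$ of the data distribution $\mathcal N(\bar X,(1+1/n)I)$ satisfies*

$$
\mathbb E_\theta\|\hat s-\mathcal S\|^2\le \frac{C\,d^2e^{CK}}{n}.
$$

*The constant $C$ depends only on $\lambda,t,D,L,\eta$ and, in (i), on $v$.*

The proof is in Appendix D. Under these assumptions, the generalized score of the Gaussian location family can thus be estimated to fixed accuracy from polynomially many samples **if and only if $K=O(\log d)$**.

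### 3.2 The JL model: an infinite denoising loss

For $D=0$ the conditional law of $Y$ has an atom. The shell shrinks to a point, and jumps of arbitrarily small length become relevant.

**Theorem 3.** *Let $D=0$, $\lambda,t>0$ and $d\ge1$, and let $A$ have a radially nonincreasing density. If*

$$
\int_0^1\frac{r\,dr}{M(r)}=\infty, \tag{9}
$$

*then $\mathbb E|\mathcal S(Y|Y_0)|^2=\infty$. The loss (3) is then infinite for all data and all $s$ with $\|s\|<\infty$. Conversely, if the integral converges, (R) holds and $\mathbb E|A|^2<\infty$, then $\mathbb E|\mathcal S(Y|Y_0)|^2<\infty$.*

*The JL model satisfies (9) for every $d\ge2$. If, in that model, the data lie in an affine subspace of codimension two, then also $\|\mathcal S\|=\infty$, so no target has a finite second moment.*

The divergence is slow, which explains why simulation does not reveal it. Take the JL model, with $\lambda=1$ and amplitude covariance $\sigma^2I$, and let $d\ge3$. Let $V_n$ be the average of $n$ independent copies of $|(1-e^{-t})\mathcal S(Y|Y_0)|^2$, the squared target of [1]. Then, as $n\to\infty$,

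$$
\frac{V_n}{\log n}\longrightarrow\frac{\sigma^2(d-2)}4\,e^{-2t}(1-e^{-t})\qquad\text{in probability}. \tag{10}
$$

The coefficient is linear in $d$, but $V_n$ does not converge. Theorem 3 and Eq. (10) are proved in Appendix E.

### 3.3 A jump model within a factor two of the optimum

Let $\Sigma=Dd+\lambda\,\mathbb E|A|^2$ denote the total noise intensity.

**Theorem 4.** *Let $d\ge1$, $t>0$ and $0<\Sigma<\infty$.*

*(i) Every model satisfies*

$$
\mathbb E|\mathcal S(Y|Y_0)|^2\ge\frac{\Sigma}{4(1-e^{-t})}, \tag{11}
$$

*with equality for purely Gaussian noise. For $D=0$ and fixed $\lambda>0$, $t$ and $\Sigma$, the right side is the infimum over amplitude distributions.*

*(ii) If $|A|$ is exponentially distributed with mean $\mu$, then, with $Z$ and $B_j$ as in (1),*

$$
U=-\frac12\sqrt{\frac{D}{1-e^{-t}}}\;Z-\frac12\sum_{j=1}^N\frac{B_j}{1-\exp\!\big(-(e^{t/2}-1)|B_j|/\mu\big)} \tag{12}
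$$

*is a target for every data distribution, and $\mathbb E|U|^2$ is at most $1+e^{-t/2}$ times the right side of (11).*

The proof is in Appendix E. The amplitude in (ii) is a one-dimensional Laplace jump in a uniformly random direction. For $d=1$, $D=0$ and $\lambda=1$, this is the JL forward process. For training, one simulates (1) and regresses (12) on $Y$. No special functions are needed, and any $D\ge0$ is allowed.

## 4 Examples

The table lists amplitude distributions with $\mathbb E|A|^2\asymp d$. All satisfy the assumptions of Theorem 2 (Appendix F). The last column gives the minimax number of samples needed to estimate $\mathcal S$ to a fixed MSE for data $\mathcal N(\theta,I)$, at fixed $\lambda,t,D$ and as $d\to\infty$.

| Amplitude distribution | $K$ | Samples |
|---|---|---|
| Gaussian; uniform on a ball or sphere | $\Theta(d)$ | $e^{\Theta(d)}$ |
| Multivariate Student-t, fixed $\nu>4$ | $\Theta(d^{1/3})$ | $e^{\Theta(d^{1/3})}$ |
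| Multivariate Laplace | $O(\log d)$ | $d^{O(1)}$ |
| Exponential length | $O(\log d)$ | $d^{O(1)}$ |

The order of the rows is set by the short jumps. Student-t amplitudes have the heaviest tails in the table, yet their cost is superpolynomial. For $A\sim\mathcal N(0,I)$ and $D=0$, one can replace $e^{cK}$ by $e^{0.029d}$ in Theorem 1(ii) for all large $d$.

## 5 Conclusion

Replacing reverse jumps by a drift has a price in mean square, and the price depends on the shortest jumps. At a fixed jump rate, several natural amplitude distributions are too costly even for Gaussian data. Laplace amplitudes avoid this obstruction, but without a Gaussian component their denoising loss diverges for $d\ge2$. Exponential jump lengths avoid both problems.

The lower bounds concern mean square estimation of $\mathcal S$. They do not exclude good samples from a drift that is inaccurate inside the depleted annulus, and losses that discount this region deserve study. The constants in the exponents of Theorems 1 and 2 are not matched, and the target (12) has not been tested numerically.

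## Appendix A: Flux through a depleted annulus

For $0<r_1<r_2$, put

$$
\delta=\mathbb P(N=0,|Y|>r_1)+\mathbb P(N>0,|Y|\le r_2)+\mathbb P(|Y+A|\le r_2),
$$

$$
\Phi=\lambda(e^{-\lambda t}-\delta)-\mathbf 1_{D>0}\,\frac{\sqrt{d\delta/2}}{1-e^{-t}} .
$$

The annulus $\{r_1<|Y|<r_2\}$ has probability at most $\delta$.

**Lemma.** *Suppose that $\mathcal S$ satisfies (2) and $\Phi>0$. For every smooth $\chi\ge0$ with compact support in $(r_1,r_2)$,*

$$
-\mathbb E\Big[\chi(|Y|)\,\mathcal S(Y)\cdot\frac Y{|Y|}\Big]\ge\Phi\int\chi . \tag{13}
$$

*Consequently,*

$$
\mathbb E\big[|\mathcal S(Y)|^2;\ r_1<|Y|<r_2\big]\ge\frac{\Phi^2(r_2-r_1)^2}{\delta}. \tag{14}
$$

*Proof.* Normalize $\int\chi=1$ and let $\varphi(x)=\int_0^{|x|}\chi$. Apply the $i$th component of (2) to $\psi=\partial_i\varphi$, sum over $i$, and integrate over $\gamma$. This gives

$$
-\mathbb E[\mathcal S(Y)\cdot\nabla\varphi(Y)]=\frac D2\,\mathbb E\Delta\varphi(Y)+\lambda\,\mathbb E[\varphi(Y+A)-\varphi(Y)] .
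$$

We have $0\le\varphi\le1$, with $\varphi=0$ for $|x|\le r_1$ and $\varphi=1$ for $|x|\ge r_2$. Therefore

$$
\mathbb E\varphi(Y+A)\ge1-\mathbb P(|Y+A|\le r_2),\qquad
\mathbb E\varphi(Y)\le1-e^{-\lambda t}+\mathbb P(N=0,|Y|>r_1).
$$

The jump term is thus at least $\lambda(e^{-\lambda t}-\delta)$.

If $D>0$, Gaussian integration by parts and the independence of $Z$ and $N$ give

$$
b\,\mathbb E\Delta\varphi(Y)=\mathbb E\big[(|Z|^2-d)\,(\varphi(Y)-\mathbf 1_{N>0})\big].
$$

The second factor has absolute value at most one and vanishes outside an event of probability at most $\delta$. By Cauchy–Schwarz, the right side is at most $\sqrt{2d\delta}$ in absolute value. This proves (13).

Letting $\chi$ increase to the indicator of $(r_1,r_2)$ yields $\mathbb E[|\mathcal S(Y)|;\,r_1<|Y|<r_2]\ge\Phi(r_2-r_1)$. Cauchy–Schwarz gives (14). ∎

## Appendix B: Proof of Theorem 1

Constants $c,C>0$ depend only on $\lambda,t,D,L$ and may change from line to line. For a unit vector $e$ and $s\ge0$, I use the standard bounds

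$$
\mathbb E\,e^{s\,\omega\cdot e}\le e^{s^2/(2d)},\qquad \mathbb P(|\omega\cdot e|>s)\le2e^{-ds^2/2}. \tag{15}
$$

### B.1 The size of the score

Markov's inequality gives $M(L\sqrt{2d})\ge1/2$, so $K\le Cd$ by (5). Put

$$
\ell=(Kd/2)^{1/4},\qquad u=a^2\ell^2/16,\qquad v=a^2+b,\qquad G=aY_0+\sqrt b\,Z .
$$

Then $M(\ell)\le e^{-K/2}$ by (5). Also $u^2/d=a^4K/512$ and $u\le Cd$.

For Gaussian data, $G\sim\mathcal N(0,vI)$. For data on the sphere, $|G|^2=a^2d+2a\sqrt b\,Y_0\cdot Z+b|Z|^2$. In both cases, Gaussian and $\chi^2$ tail bounds give

$$
\mathbb P\big(\big||G|^2-vd\big|>u\big)\le Ce^{-cu^2/d}\le Ce^{-cK}. \tag{16}
$$

Let $W$ denote either $J$ conditioned on $N>0$, or $J+A$. In both cases $W$ is isotropic and independent of $G$. Moreover $W=B+W'$, where $B$ is isotropic, independent of $W'$, and at least $a$ times as long as a copy of $A$.

The length $|W|$ is at least the distance from $B$ to the span of $W'$. By (15), this distance is at least $|B|/\sqrt2$, except with probability $2e^{-d/4}$. Hence

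$$
\mathbb P(|W|^2\le8u)\le e^{-K/2}+2e^{-d/4}\le Ce^{-cK}.
$$

Write $W=|W|\omega$. Then

$$
|G+W|^2\ge|G|^2+\tfrac12|W|^2-2(G\cdot\omega)^2 .
$$

Given $|G|^2\le vd+u$, the event $2(G\cdot\omega)^2>u$ has probability at most $2e^{-cu}\le2e^{-cK}$, by (15) and $K\le Cd$. Outside an event of probability $Ce^{-cK}$, we therefore have $|G+W|^2>vd+2u$.

Choose $r_1^2=vd+u$ and $r_2^2=vd+2u$. Together with (16), the last estimate gives

$$
\delta\le Ce^{-cK},\qquad r_2^2\le Cd,\qquad r_2-r_1=\frac u{r_1+r_2}\ge c\sqrt K . \tag{17}
$$

If $C_0$ is large enough, $K\ge C_0\log d$ implies $\Phi\ge\lambda e^{-\lambda t}/2$ and $r_2-r_1\ge2$. Now (14) gives $\|\mathcal S\|^2\ge e^{c_1K}$ for some $c_1>0$, after increasing $C_0$. This proves (i).

### B.2 Absolute error

Compare $\theta=0$ with $\theta=1/(2\sqrt n)$. The two sample laws have Kullback–Leibler divergence $1/8$, hence total variation distance at most $1/4$.

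Let $p$ and $\mathcal S$ be the density and score of $Y$ for $\theta=0$. Both are smooth, and $p>0$. By isotropy, $p$ is radial and $\mathcal S(x)$ is parallel to $x$. Under the second hypothesis the density and score are

$$
\tilde p(x)=p(x-he_1),\qquad \tilde{\mathcal S}(x)=\mathcal S(x-he_1),\qquad h=\frac a{2\sqrt n}.
$$

Let $s_d$ be the area of the unit sphere and $m(r)=s_dr^{d-1}p(re_1)$ the density of $|Y|$. Since (13) holds for every $\chi$,

$$
p(x)|\mathcal S(x)|\ge\frac{\Phi}{s_d|x|^{d-1}}\qquad(r_1<|x|<r_2). \tag{18}
$$

Consider the region

$$
\Omega=\{x:\ r_1+1<|x|<r_2,\ \ h/2\le x_1\le|x|/\sqrt2\},
$$

and write $r=|x|$. On $\Omega$ we have $r_1<|x-he_1|\le r$. So both $p|\mathcal S|$ and $\tilde p|\tilde{\mathcal S}|$ are at least $\Phi/(s_dr^{d-1})$.

The angle $\vartheta$ between $x$ and $x-he_1$ satisfies

$$
\sin\vartheta=\frac{h\sqrt{r^2-x_1^2}}{r\,|x-he_1|}\ge\frac h{\sqrt2\,r}.
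$$

The two scores lie on lines meeting at this angle, so $|\mathcal S-\tilde{\mathcal S}|\ge\max(|\mathcal S|,|\tilde{\mathcal S}|)\sin\vartheta$. Using the score that belongs to the smaller density, we obtain on $\Omega$

$$
|\mathcal S-\tilde{\mathcal S}|^2\min(p,\tilde p)\ge\frac{h^2}{2r_2^2}\,\frac{\Phi^2}{(s_dr^{d-1})^2\min(p,\tilde p)}\ge\frac{h^2}{2r_2^2}\,\frac{\Phi^2}{(s_dr^{d-1})^2\,p}.
$$

Because $h\le\sqrt v/2$ and $r\ge\sqrt{vd}$, the region $\Omega$ occupies a fraction at least

$$
\mathbb P\Big(\frac1{4\sqrt d}\le\omega\cdot e_1\le\frac1{\sqrt2}\Big)
$$

of each sphere with $r_1+1<r<r_2$. This probability is positive for each $d\ge2$ and has a positive limit, so it is bounded below. By Cauchy–Schwarz and (17),

$$
\mathcal D:=\int|\mathcal S-\tilde{\mathcal S}|^2\min(p,\tilde p)\,dx
\ge\frac c{nd}\int_{r_1+1}^{r_2}\frac{dr}{m(r)}
\ge\frac c{nd}\,\frac{(r_2-r_1-1)^2}\delta\ge\frac{c}{nd\,\delta}. \tag{19}
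$$

For any field $\hat s$, the squared errors under the two hypotheses sum to at least $\mathcal D/2$. Integrating against the minimum of the two sample laws shows that the two risks sum to at least $3\mathcal D/8$. Since $\delta\le Ce^{-cK}$ and $K\ge C_0\log d$, part (ii) follows after increasing $C_0$.

### B.3 Relative error

The Mecke formula [18] states that, for a Poisson process $\Pi$ with finite intensity measure $\nu$ and an integrable functional $F$,

$$
\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb E\,F(x,\Pi\cup\{x\})\,\nu(dx). \tag{20}
$$

Put $\varepsilon=e^{-c_1K/2}$. Let $p_1$ be the law of

$$
Z'+a^{-1}\sum_{i=1}^{N'}\gamma_iA_i',
$$

where $Z'\sim\mathcal N(0,I)$, $N'\sim{\rm Poisson}(\varepsilon)$, and the copies $\gamma_i$ of $\gamma$ and $A_i'$ of $A$ are independent. Under $p_1$ we may write $Y=\sqrt v\,Z+J+\sum_i\gamma_iA_i'$. By (20),

$$
\mathbb E\Big[\sum_iA_i'\,\psi(Y)\Big]=\varepsilon\,\mathbb E[A\,\psi(Y+\gamma A)].
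$$

Hence $-\frac D{2\sqrt v}Z-\frac\lambda\varepsilon\sum_iA_i'$ is a target. Use subscripts $0$ and $1$ for the scores and norms under $p_0$ and $p_1$. For large $C_0$,

$$
\|\mathcal S_1\|_1^2\le\frac{D^2d}{4v}+\frac{\lambda^2L^2d}\varepsilon\le\frac{e^{c_1K}}{64}\le\frac{\|\mathcal S_0\|_0^2}{64}.
$$

Since $p_1\ge e^{-\varepsilon}p_0$, every field satisfies $\|s\|_1\ge\frac12\|s\|_0$. On the event $E=\{\|\hat s-\mathcal S_0\|_0<\frac12\|\mathcal S_0\|_0\}$ we therefore have

$$
\|\hat s\|_1\ge\tfrac14\|\mathcal S_0\|_0\ge2\|\mathcal S_1\|_1,
$$

and so $\|\hat s-\mathcal S_1\|_1\ge\|\mathcal S_1\|_1$.

The sample laws are within total variation distance $n\varepsilon$. For $n\le e^{c_1K/4}$ and large $C_0$, this gives $\mathbb P_0(E^c)+\mathbb P_1(E)\ge2/3$, which proves (iii). ∎

## Appendix C: The regression target

Writing $A=|A|\omega$ and substituting $r=\gamma|A|$ gives

$$
\mathbb E[A\,\psi(Y+\gamma A)]=\int_0^\infty\bar M(r)\,\mathbb E[\omega\,\psi(Y+r\omega)]\,dr. \tag{21}
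$$

Denote the three terms of (7), with their signs, by $U_1,U_2,U_3$. Gaussian integration by parts gives $\mathbb E[U_1\psi(Y)]=-\frac D2\mathbb E\nabla\psi(Y)$.

The exponential in $U_2$ is the likelihood ratio for shifting $\sqrt v\,Z$ by $r\omega$. Thus $\mathbb E[U_2\psi(Y)]$ is $-\lambda$ times the part of (21) with $r\le r_*$.

The $B_j$ form a Poisson process with uniform directions. Given $|A_j|$, the substitution $r=|A_j|e^{-u_j/2}$ has $|du_j|=2\,dr/r$ and range $a|A_j|<r<|A_j|$. The lengths $|B_j|$ therefore have intensity $2\lambda H(r)\,dr/r$. By (20) and the assumption on $H$,

$$
\mathbb E[U_3\psi(Y)]=-\lambda\int_{r_*}^\infty\bar M(r)\,\mathbb E[\omega\,\psi(Y+r\omega)]\,dr .
$$

The same computations give $\mathbb E|U_2|+\mathbb E|U_3|\le\lambda\mathbb E|A|$. Summing the three terms shows that $\mathbb E[U\mid Y]$ satisfies (2).

Given the lengths, the summands of $U_3$ are independent and centred. Hence

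$$
\mathbb E|U_3|^2=\int_{r_*}^\infty\frac{r^2\bar M(r)^2}{4H(r)^2}\,\frac{2\lambda H(r)}r\,dr,
$$

which is (8). ∎

## Appendix D: Proof of Theorem 2

Write $|X|_4=(\mathbb E|X|^4)^{1/4}$.

### D.1 The size of the target

Jensen's inequality gives $K\le L^4d$, so $r_*\le C\sqrt d$. By (5), $M(r_*)\ge e^{-K}/2$. Condition (R) then gives $\bar M/H\le2e^K/\eta$ for $r>r_*$, and the Proposition applies. It follows that

$$
|U_1|_4\le C\sqrt d,\qquad |U_3|_4\le\frac{e^K}\eta\,|N|_4\,|A|_4\le C\sqrt d\,e^K .
$$

For $U_2$, let $R_r=\mathbb E_\omega\,e^{r\omega\cdot Z/\sqrt v-r^2/(2v)}$. Take four independent copies of $\omega$ and integrate over $Z$. Hölder's inequality and (15) give

$$
\mathbb E R_r^4=\mathbb E\exp\Big(\frac{r^2}v\sum_{1\le i<j\le4}\omega_i\cdot\omega_j\Big)
\le\mathbb E\exp\Big(\frac{6r^2}v\,\omega_1\cdot\omega_2\Big)\le\exp\Big(\frac{18r^4}{dv^2}\Big).
$$

Thus $|U_2|_4\le\lambda\int_0^{r_*}|R_r|_4\,dr\le C\sqrt d\,e^{CK}$. This proves (i).

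### D.2 The estimator

By translation we may take $\theta=0$, so that $Y=\sqrt v\,Z+J$ with $v=a^2+b$. Let $Y^{(u)}$ be $Y$ plus an independent $\mathcal N(0,uI)$ vector. Denote its density by $p_u$, its generalized score by $\mathcal S_u$, and put $j_u=p_u\mathcal S_u$.

Construct $U$ as in (i), using only a Gaussian summand of variance $v/2$. The remaining Gaussian summand of $Y^{(u)}$ is $\sqrt w\,Z''$, with $w=v/2+u$, and is independent of $U$. By the Proposition, $\mathcal S_u(x)=\mathbb E[U\mid Y^{(u)}=x]$ for every $u\ge0$. Differentiating the Gaussian kernel gives

$$
\nabla\mathcal S_u(x)=-w^{-1/2}\,{\rm Cov}(U,Z''\mid Y^{(u)}=x).
$$

By Cauchy–Schwarz and Jensen's inequality, the Frobenius norm satisfies

$$
\mathbb E|\nabla\mathcal S_u(Y^{(u)})|_{\rm F}^2\le\frac2v\,|U|_4^2\,|Z''|_4^2\le Cd^2e^{CK}. \tag{22}
$$

Put $h=a^2/n$. We can realize $Y^{(h)}$ as $Y-a\bar X$, and then

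$$
\hat s(Y)=\mathcal S_h(Y^{(h)})=\mathbb E[\mathcal S_0(Y)\mid Y^{(h)}].
$$

The risk therefore equals $\int F_0-\int F_h$, where $F_u=|j_u|^2/p_u$. Both $p_u$ and $j_u$ solve the heat equation, and direct differentiation gives

$$
\big(\partial_u-\tfrac12\Delta\big)F_u=-p_u|\nabla\mathcal S_u|_{\rm F}^2 .
$$

Integrate this identity over $u\in[0,h]$ and against a smooth spatial cutoff of radius $R$. Since $\int F_u\le\mathbb E|U|^2$, the Laplacian term is $O(R^{-2})$. Letting $R\to\infty$ shows that the risk equals

$$
\int_0^h\mathbb E|\nabla\mathcal S_u(Y^{(u)})|_{\rm F}^2\,du .
$$

Now (22) proves (ii). ∎

## Appendix E: The conditional score

The law of $\mathcal S(Y|Y_0)$ does not depend on the data. For statements about this law I take $Y_0=0$, so that the conditional and generalized scores coincide.

### E.1 Proof of Theorem 3

Anderson's inequality [19] states that a symmetric density with convex superlevel sets gives at least as much mass to a centred ball as to any of its translates. Condition on everything except one amplitude and apply this inequality. For the annulus with $r_1=r/2$ and $r_2=r$, we obtain

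$$
\delta\le M(r/a)+M(r)\le2M(r/a).
$$

For small $r$ we have $\Phi\ge\lambda e^{-\lambda t}/2$. Summing (14) over the disjoint annuli with $r=a2^{-k}$ gives

$$
\|\mathcal S\|^2\ge c\sum_{k\ge k_0}\frac{4^{-k}}{M(2^{-k})}\ge c\int_0^{2^{-k_0}}\frac{r\,dr}{M(r)} .
$$

So (9) makes the second moment infinite, and the statement about (3) follows from the triangle inequality.

For the converse, use the Proposition with $r_*=0$. By (R), the integral (8) is at most $\frac\lambda{2\eta}\int_0^\infty r\bar M(r)/M(r)\,dr$. This is finite under the stated assumptions.

In the JL model, $A=\sigma\sqrt\Gamma\,Z$, with $\Gamma$ standard exponential and independent of $Z$. Its density is radially decreasing, and

$$
M(r)=\mathbb E\big[1-e^{-r^2/(\sigma^2|Z|^2)}\big]\le\mathbb E\min\Big(1,\frac{r^2}{\sigma^2(Z_1^2+Z_2^2)}\Big)=O\big(r^2\log(1/r)\big)
$$

as $r\to0$, for every $d\ge2$. This gives (9).

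Suppose now that the data lie in an affine subspace of codimension two, and let $\pi$ be the projection onto its normal plane. Then $\pi Y_0$ is constant and $\pi A$ is a two-dimensional Laplace vector. Applying (2) to functions of $\pi x$ identifies $\mathbb E[\pi\mathcal S(Y)\mid\pi Y]$ with the two-dimensional conditional score. Jensen's inequality gives $\|\mathcal S\|=\infty$. ∎

### E.2 Derivation of Eq. (10)

For $d\ge3$ we have $\mathbb E|Z|^{-2}=1/(d-2)$. Hence $M(r)\sim r^2/(\sigma^2(d-2))$ as $r\to0$.

By [1, Section 3.1], the squared target $X$ vanishes with probability $e^{-t}$. Otherwise it is distributed as

$$
\Big(\frac{1-e^{-t}}2\,r+\frac{\sigma e^{-t}}{\sqrt2}\,\frac{\mathsf K_{d/2}(\sqrt2r/\sigma)}{\mathsf K_{d/2-1}(\sqrt2r/\sigma)}\Big)^2,\qquad r=|A|,
$$

where $\mathsf K_\nu$ is the modified Bessel function of the second kind. The ratio $\mathsf K_{d/2}(z)/\mathsf K_{d/2-1}(z)$ is asymptotic to $(d-2)/z$ at zero and is bounded at infinity. Since $|A|$ has all moments, the tail of $X$ comes from small $r$:

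$$
\mathbb P(X>y)\sim\frac{\kappa}{y},\qquad \kappa=\frac{\sigma^2(d-2)}4\,e^{-2t}(1-e^{-t}).
$$

Truncate the $n$ copies of $X$ at $n\log n$. With probability tending to one, none is changed. The truncated average has mean $(\kappa+o(1))\log n$ and variance $O(\log n)$. Chebyshev's inequality gives (10). ∎

### E.3 Proof of Theorem 4

To prove (11), assume $\|\mathcal S\|<\infty$. By truncation and dominated convergence, (2) then extends to $\psi(x)=x_i$. This gives

$$
\mathbb E[\mathcal S(Y)\cdot Y]=-\Sigma/2,\qquad\text{while}\qquad \mathbb E|Y|^2=\Sigma(1-e^{-t}).
$$

Cauchy–Schwarz yields (11). For Gaussian noise $\mathcal S(Y)$ is proportional to $Y$, so equality holds.

For the infimum, take $D=0$, $r_*=0$ and $\bar M(r)=(1+r)^{-\alpha}$ with $\alpha>2$. The ratio of (8) to the right side of (11) is unchanged by rescaling $A$, so any value of $\Sigma$ can be matched. This ratio is the average of $(1-a^2)\bar M/H$ under the weight $r\bar M(r)\,dr$. Moreover,

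$$
\frac{\bar M(r)}{H(r)}\le q(r):=\Big[1-\Big(\frac{1+r}{1+r/a}\Big)^2\Big]^{-1}.
$$

Here $rq(r)$ is bounded on bounded intervals, and $q(r)\to1/(1-a^2)$ as $r\to\infty$. As $\alpha\downarrow2$, the total weight diverges. The ratio therefore tends to one, which completes (i).

For (ii), put $\beta=1/a-1$. Then $\bar M(r)=e^{-r/\mu}$ and $H(r)=\bar M(r)(1-e^{-\beta r/\mu})$. So (12) is (7) with $v=b$ and $r_*=0$. Using $1/(1-e^{-x})\le1+1/x$ in (8) gives

$$
\mathbb E|U_3|^2\le\frac\lambda2\int_0^\infty e^{-r/\mu}\Big(r+\frac\mu\beta\Big)dr=\frac{\lambda\mu^2}{2(1-a)}=(1+a)\,\frac{\lambda\,\mathbb E|A|^2}{4(1-a^2)} .
$$

The independent Gaussian term contributes $Dd/(4(1-a^2))$. Adding the two proves (ii). ∎

## Appendix F: Details on the examples

**Condition (R).** A log-concave density $f$ on the line, with distribution function $F$ and variance $s^2$, satisfies $f\ge\min(F,1-F)/(\sqrt3\,s)$ [20, Proposition 4.1]. Hence $\log(F/(1-F))$ increases at rate at least $1/(\sqrt3\,s)$ wherever $0<F<1$. It follows that

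$$
F(x+t/2)-F(x)\ge\big(1-e^{-t/(2\sqrt3\,s)}\big)F(x)(1-F(x)).
$$

Applied to $\log|A|$, this is (R).

In each example other than the sphere, $\log|A|$ is a constant plus a linear combination of independent logarithms of gamma or uniform variables. These are log-concave with variances bounded in $d$, and log-concavity is preserved under convolution [21]. For the sphere, $M\bar M=0$ and (R) is trivial. All the examples have $\mathbb E|A|^4=O(d^2)$.

**The value of $K$.** All estimates follow from (5).

1. In the first row of the table, $M(\epsilon\sqrt d)\le e^{-d}$ for a small constant $\epsilon$. Together with $K\le Cd$, this gives $K\asymp d$.
2. For Student-t amplitudes, $A=\sqrt W Z$ with $W=\nu/\chi^2_\nu$, and $-\log\mathbb P(W\le w)\asymp1/w$ as $w\to0$. Also $d/2\le|Z|^2\le2d$, except with probability $2e^{-cd}$. At $r=d^{1/3}$, both $r^4/d$ and $-\log M(r)$ are therefore of order $d^{1/3}$. Hence $K\asymp d^{1/3}$.
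3. For Laplace amplitudes, $M(d^{1/4})\ge cd^{-1/2}$. For exponential lengths, $M(d^{1/4})\ge cd^{-1/4}$. In both cases $K=O(\log d)$.

**An explicit exponent.** Let $D=0$, and let both $A$ and $Y_0$ be $\mathcal N(0,I)$. Given the jump times, $Y$ is Gaussian. Its variance per coordinate is $a^2$ if $N=0$ and at least $2a^2$ otherwise. That of $Y+A$ is always at least $2a^2$.

Take $r_1=a\sqrt{2d\log2}$ and $r_2=r_1+2$. The $\chi^2$ Chernoff exponent $I(x)=(x-1-\log x)/2$ satisfies

$$
I(2\log2)=I(\log2)>0.0298 .
$$

Thus $\delta\le e^{-0.0298d+O(\sqrt d)}$. The argument leading to (19) applies unchanged and gives risk at least $e^{0.029d}/n$ for all large $d$.
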